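\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Poisson}{Poisson}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{When Do Poisson Statistics Matter in Sparse Signal Recovery? Sharp Thresholds for Gaussian Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse recovery from event counts is usually given a theory of its own, on the grounds that Gaussian noise models are inadequate. We determine when they are inadequate. A nonnegative $k$-sparse vector in $\mathbb R^p$ is observed through $n$ Poisson counts, with signal and background levels of order $\lambda$. We compare models in Le Cam distance, which controls all decision problems with bounded loss at once. Existing approximations give equivalence with a Gaussian model when $\lambda\gg n$. For dense random sensing matrices we find the sharp thresholds, which do not depend on $n$ once $n\ge k^2\log p$. The square-root model and the model with variance equal to the mean are equivalent to the Poisson model if and only if $\lambda\gg k\log p$. A two-thirds power model is equivalent if and only if $\lambda\gg\sqrt{k\log p}$. Below this second threshold no Gaussian noise model is equivalent, whatever its dimension and however its mean and covariance depend on the rate. The upper bounds extend to bounded matrices satisfying the restricted eigenvalue condition. The lower bounds require $p$ to exceed $nk^4$ by a polynomial factor.
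\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper determines when the Poisson noise in a sparse recovery problem can be replaced by Gaussian noise. We work in the model of Rohban, Motamedvaziri and Saligrama \cite{RMS}, where $n$ sensors report independent counts
$$y_i\sim\Poisson(\lambda_{0,i}+a_i^\top w).$$
The background rates $\lambda_{0,i}$ and the nonnegative matrix $A=[a_1,\dots,a_n]^\top$ are known. The unknown $w\in\mathbb R_+^p$ has at most $k$ nonzero entries, and $\|w\|_1\le s$. The authors of \cite{RMS} compare this model experimentally with Gaussian alternatives and ask in which regimes the Poisson model is the more meaningful one.

We answer this question in the sense of Le Cam \cite{LeCam}. Two models are asymptotically equivalent if data from either one can be converted, without knowledge of $w$, into data that are asymptotically indistinguishable from those of the other. Every decoder, test or predictor for one model then has a counterpart in the other with the same performance.

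Suppose that $s$ and the background rates are of order $\lambda$. For a dense random matrix in high dimension with $n\ge k^2\log p$, we prove the following.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Observation at a sensor with rate $x$ & Equivalent to the Poisson model\\
\hline
$\mathcal N(\sqrt x,\frac14)$ or $\mathcal N(x,x)$ & if and only if $\lambda\gg k\log p$\\
$\mathcal N(x^{2/3},\frac49x^{1/3})$ & if and only if $\lambda\gg\sqrt{k\log p}$\\
any Gaussian law with constant covariance & only if $\lambda\gg k\log p$\\
any Gaussian law & only if $\lambda\gg\sqrt{k\log p}$\\
\hline
\end{tabular}
\end{center}
Thus $\sqrt{k\log p}$ counts per sensor is the level at which the problem stops being a Gaussian one. Corollary~\ref{cor} gives the thresholds for all $n$.

\noindent{\bf Role of the Count Level:}
The total number of counts is of order $n\lambda$. One might therefore expect the central limit theorem to make the problem Gaussian for large $n$. In high dimension this fails. Components of $w$ that are too weak to be located can together carry a signal-to-noise ratio of order $k\log p$. We show that they act like independent random perturbations of the $n$ rates, even for an observer who knows $A$. How well such perturbations can be predicted depends on the shape of the noise at a single sensor.

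Section~\ref{PS} sets up the problem and Section~\ref{MR} states the results. The proofs are in Section~\ref{AP}.

\subsection{Related Work}
Error bounds for sparse Poisson recovery appear in \cite{RWHM,JRW,RMS,Hunt}. They concern particular losses and hold up to constant or logarithmic factors. The LASSO under Gaussian noise with variance proportional to the mean is analyzed in \cite{JRY}. Gaussian surrogate likelihoods for Poisson imaging are compared by mean squared error in \cite{SBDD}. These works study estimators, whereas we compare the models themselves.

For one sensor with rate at least $\lambda$, the Le Cam distance to the two customary Gaussian models is $O(\lambda^{-1/2})$ \cite{Carter,BCLZ,Ouimet}. Applying these approximations sensor by sensor gives $O(\sqrt{n/\lambda})$. To our knowledge this was the best bound available for the sparse problem, and no corresponding lower bound was known.

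For smooth intensities, equivalence with white noise was established in \cite{Nussbaum,GN,BCLZ}, and Ray and Schmidt-Hieber \cite{RSH} found the exact order of the distance for smoothness in $(1/2,1]$. Those constructions pool neighboring observations with nearly equal rates. Sensors with unrelated signatures cannot be pooled in this way.

We use several ideas from earlier work. Localization by sample splitting is from \cite{Nussbaum}, and the smoothing and rounding of counts follow \cite{Carter,BCLZ}. Lower bounds through differences of Bayes risks are used in \cite{BZ,RSH}. That the two-thirds power removes the skewness of a Poisson variable is classical and underlies Anscombe's residual \cite{MN}. Lemma~\ref{hide} is in the spirit of channel resolvability \cite{HV}.

\subsection{Applications}
Both applications in \cite{RMS} lead to bounded losses. In explosive identification the loss is the event of naming the wrong mixture components. Above our thresholds, its optimal probability can be computed in a Gaussian model, up to a vanishing error. In online marketing one also wishes to predict traffic rates. Our lower bound uses a prediction problem of this type.

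\section{Definitions and Problem Setup}\label{PS}
\noindent{\bf Problem Definition}:
Let $A\in[0,1]^{n\times p}$, $\lambda_i(w):=\lambda_{0,i}+a_i^\top w$, and
$$\W:=\{w\in\mathbb R_+^p:\ \|w\|_0\le k,\ \|w\|_1\le s\},\qquad 1\le k\le p,\quad p\ge3.$$
Throughout, we assume that for some $\lambda\ge1$ and a constant $\kappa$,
\begin{equation}\label{standing}
\lambda\le\lambda_{0,i}\le\kappa\lambda-s\quad\text{for all }i,\qquad ns^2\ge\lambda\log p .
\end{equation}
The first condition puts all rates in $J:=[\lambda,\kappa\lambda]$, as in the minimax regime of \cite{RMS}. The second excludes signals so weak that even a single component of size $s$ cannot be located. The \emph{effective dimension} is
$$D:=\min\Big\{n,\ k\log p,\ s\sqrt{n\log(p)/\lambda}\Big\}.$$
The matrix $A$ is either fixed or a \emph{Bernoulli matrix}, with independent entries uniform on $\{0,1\}$. Positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and, in the lower bound, on the exponent $\vartheta$ introduced there.

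\noindent{\bf Noise Models}:
A noise model is a family of distributions $F=(F_x)_{x\in J}$. The data have law $F_{w,A}:=\bigotimes_iF_{\lambda_i(w)}$. The Poisson model is $P_x:=\Poisson(x)$.

A model $G$ is \emph{Gaussian} if all $G_x$ are nondegenerate normal laws on a common Euclidean space. The mean and covariance are arbitrary functions of $x$, and no continuity is assumed. These functions and the dimension may depend on $n,p,k,s,\lambda$, but not on the realization of $A$. The \emph{power models}, and the accuracy attached to each, are
$$G^\alpha_x:=\mathcal N(x^\alpha,\alpha^2x^{2\alpha-1}),\qquad
\eps_\alpha:=\frac{|3\alpha-2|}{\sqrt\lambda}+\frac1\lambda,\qquad \tfrac12\le\alpha\le1 .$$
Here $\alpha=1/2$ gives the variance-stabilized model, and $\alpha=1$ gives the model behind the rescaled LASSO of \cite{RMS}.

\begin{definition}{\bf Le Cam distance}:
Let
$$\delta(F,F'):=\inf_K\sup_{w\in\W}\E_A\TV(K_AF_{w,A},F'_{w,A}),\qquad
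\Delta(F,F'):=\max\{\delta(F,F'),\delta(F',F)\},$$
where the Markov kernel $K_A$ may depend on $A$ but not on $w$.
\end{definition}
For fixed $A$ there is no expectation, and this is the usual distance, which we also write $\Delta_A$. For random $A$ the conversion must leave the matrix unchanged, and $\Delta\le\E_A\Delta_A$.

\begin{definition}{\bf Restricted eigenvalue condition}:
$A$ satisfies RE$(k,\gamma)$ if $\|Au\|_2^2\ge n\gamma\|u\|_2^2$ whenever $\|u_{S^c}\|_1\le\|u_S\|_1$ for some set $S$ with $|S|\le k$.
\end{definition}

\section{Main Results}\label{MR}
\subsection{Upper Bound on the Le Cam Distance}
\begin{theorem}\label{upper}
Let $A$ be fixed and satisfy RE$(k,\gamma)$, with $n\gamma\ge Ck^2\log p$. Then for every $\alpha\in[1/2,1]$,
$$\Delta_A(P,G^\alpha)\le C\sqrt D\,\eps_\alpha+Ce^{-n\gamma/k}.$$
\end{theorem}

\noindent{\bf Transfer of Guarantees}:
For any loss with values in $[0,1]$, the minimax risks of the two models differ by at most $\Delta$, and so do the Bayes risks. This covers the probability of exact support recovery and the probability that the $\ell_2$ error exceeds a given level. Sharp constants and phase transitions for these quantities therefore transfer whenever the bound vanishes.

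\noindent{\bf Brief Proof Outline}:
For each guess $\ell$ of a sensor's rate we construct a conversion that is exact if the rate equals $\ell$. If the rate is $h$ standard deviations away, with $h$ bounded, the error is $O(|h|\eps_\alpha)$. One half of the sensors supplies guesses for the other half, and sparsity gives $\sum_ih_i^2=O(D)$.

\subsection{Sparsity Scaling}
For random matrices the requirement $n\gtrsim k^2\log p$ can be removed.
\begin{theorem}\label{random}
Let $A$ be a Bernoulli matrix. Then for all $n$ and every $\alpha\in[1/2,1]$,
$$\Delta(P,G^\alpha)\le C\sqrt D\,\eps_\alpha+Ce^{-cn}.$$
\end{theorem}

\subsection{Lower Bound for All Gaussian Models}
\begin{theorem}\label{lower}
Let $A$ be a Bernoulli matrix, let $\lambda_{0,i}=\lambda$ for all $i$, and let $nk^4\le p^{1-\vartheta}$ for a constant $\vartheta\in(0,1)$. Then every Gaussian model $G$ satisfies
$$\Delta(P,G)\ge c\min\{1,\ \sqrt D\,\eps,\ n\eps^2\}-C\big(n^{-1/2}+p^{-\vartheta/4}\big)$$
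with $\eps=1/\lambda$. The bound holds with $\eps=\lambda^{-1/2}$ if the covariance of $G_x$ does not depend on $x$, and with $\eps=\eps_\alpha$ if $G=G^\alpha$.
\end{theorem}

\begin{corollary}\label{cor}
Consider a sequence of problems as in Theorem~\ref{lower}, with $\kappa,\vartheta$ fixed and $n\to\infty$.
\begin{enumerate}
\item There are Gaussian models with $\Delta(P,G)\to0$ if and only if $\lambda/\sqrt D\to\infty$. In that case $G^{2/3}$ is such a model.
\item For fixed $\alpha\ne2/3$, $\Delta(P,G^\alpha)\to0$ if and only if $\lambda/D\to\infty$.
\item If $\sqrt D\,\eps_\alpha\to\infty$, then $\Delta(P,G^\alpha)\to1$.
\end{enumerate}
If $n\ge Ck^2\log p$, the same statements hold with $\E_A\Delta_A$ in place of $\Delta$.
\end{corollary}

When $s\asymp\lambda$, the conditions in the first two statements read
$$\lambda\gg\min\big\{\sqrt n,\ \sqrt{k\log p},\ (n\log p)^{1/3}\big\}
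\qquad\text{and}\qquad\lambda\gg\min\{n,\ k\log p\}.$$
For $n\ge k^2\log p$ these are the thresholds in the introduction. For example, if $k=n^{1/4}$ and $p=n^3$, the earlier sufficient condition $\lambda\gg n$ is replaced by the necessary and sufficient condition $\lambda\gg n^{1/8}\sqrt{\log n}$.

\noindent{\bf Matching Rates}:
Suppose that $n\eps_\alpha\ge\sqrt D$ and that the main term in Theorem~\ref{lower} is at least twice the remainder. Then
$$\Delta(P,G^\alpha)\asymp\min\Big\{1,\ \sqrt D\Big(\frac{|3\alpha-2|}{\sqrt\lambda}+\frac1\lambda\Big)\Big\}.$$
Under the same conditions for $\alpha=2/3$, the model $G^{2/3}$ is within a constant factor of the best Gaussian model.

\noindent{\bf Brief Proof Outline}:
We place weak components at random positions and show that knowing $A$ is then of almost no use. This reduces the problem to independent binary questions, one per sensor. Let $\Lambda$ be the cumulant generating function of the log likelihood ratio for one such question. For two Poisson laws, $\Lambda''$ is an exponential function. For any two Gaussian laws, $(\Lambda'')^{-1/3}$ is concave. These properties are incompatible at order $1/\lambda$, and a proper scoring rule turns the discrepancy into a difference of Bayes risks.

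\section{Conclusions}
Sparse Poisson measurements are equivalent to Gaussian ones exactly when the count per sensor is large compared with the square root of the effective dimension. The customary Gaussian models need the square of this count.

The results have three limitations. The rates are assumed to agree up to a constant factor. We do not know whether the lower bound remains true for $n\ll p\lesssim nk^4$. Finally, the loss that separates the models is a prediction loss, so a particular quantity such as the minimax $\ell_2$ error may still agree below the thresholds.

\section{Appendix}\label{AP}
\subsection{Definitions}
Let $H^2(Q,Q'):=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. We use the standard facts that $H^2/2\le\TV\le H$, that $H^2$ is subadditive over products, that $1-H^2/2$ is multiplicative, and that $H(P_x,P_{x'})\le|\sqrt x-\sqrt{x'}|$. The standard normal distribution function is $\Phi$.

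Put $R:=s\sqrt{n/\lambda}$. Then $D=\min\{n,k\log p,R\sqrt{\log p}\}$, and \eqref{standing} gives
$$1\le\min\{n,\log p\}\le D\le R^2 .$$

\subsection{Proof of Theorem \ref{upper}}
Write $\eps=\eps_\alpha$, and let $F,F'$ be $P,G^\alpha$ in either order. Since $\sqrt D\eps\ge1/\lambda$, we may assume that $\lambda$ exceeds a large constant.

Split the sensors into sets $I_1,I_2$. We first convert the data on $I_2$ from $F$ to $F'$, using the $F$-data on $I_1$. We then convert the data on $I_1$, using the $F'$-data on $I_2$. By the triangle inequality, it suffices to bound the error of each step when its input has exactly the intended law.

In each step, let $I$ be the set left unchanged, and compute the estimate $\hat w$ of Lemma~\ref{pilot} from the data on $I$. At each $i\notin I$, apply the kernel $K_\ell$ of Lemma~\ref{one}(b) with $\ell=\lambda_i(\hat w)$. Conditioning on the data on $I$ shows that the total variation error is at most
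\begin{equation}\label{step}
\E\min\Big\{1,\ C\eps\Big(\sum_{i\notin I}h_i^2e^{Ch_i^2}\Big)^{1/2}\Big\},\qquad h:=A(w-\hat w)/\sqrt\lambda .
\end{equation}

We now choose the split. Let $v=Au$ with $u$ being $2k$-sparse. The RE condition gives
\begin{equation}\label{flat}
\|v\|_\infty^2\le\|u\|_1^2\le\frac{2k}{n\gamma}\|v\|_2^2 .
\end{equation}
If $\|v\|_2=1$ and $\sigma_i$ are independent uniform signs, Hoeffding's inequality gives $\Pr(|\sum_i\sigma_iv_i^2|>1/4)\le2e^{-cn\gamma/k}$. The vectors $v$ lie in at most $p^{2k}$ subspaces of dimension at most $2k$, and the unit sphere of each has a $1/4$-net of size at most $9^{2k}$. By a union bound there are signs with $|\sum_i\sigma_iv_i^2|\le\|v\|_2^2/2$ for all such $v$. Splitting by these signs gives $\|v_{I_j}\|_2^2\ge\|v\|_2^2/4$ for $j=1,2$.

Since $\gamma\le1$, we have $D<n$, so Lemma~\ref{pilot} applies and gives $\E\|h\|_2^2\le CD$. Taking $z=n\gamma/k\ge D$ in that lemma and using \eqref{flat}, we get $\|h\|_\infty\le C$ with probability at least $1-Ce^{-n\gamma/k}$. Substituting in \eqref{step} proves the theorem. $\square$

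\begin{lemma}\label{one}
Let $\lambda$ exceed a large constant, let $\eps=\eps_\alpha$, and let $F,F'$ be $P,G^\alpha$ in either order.
\begin{itemize}
\item[(a)] There is a kernel $K$ with $H(KF_x,F'_x)\le C\eps$ for all $x\in J$.
\item[(b)] For each $\ell\in J$ there is a kernel $K_\ell$ with $H(K_\ell F_x,F'_x)\le C\eps|h|e^{Ch^2}$ for all $x=\ell+h\sqrt\lambda\in J$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: a common scale.}
Let $\beta=\alpha-1/2$. Replace the Poisson variable $Y$ by $Y+\beta$, and the Gaussian variable $Z$ by $\operatorname{sign}(Z)|Z|^{1/\alpha}$. Both maps are invertible. The first variable has mass function $\mathsf p_x(u)=e^{-x}x^{u-\beta}/\Gamma(u-\beta+1)$, which we extend to real $u\ge1$ by the same formula. Let $\mathsf n_x$ be the density of the second. With $\tau=\log(u/x)$, Stirling's formula and a change of variables give
\begin{align*}
\log\mathsf p_x(u)&=-\tfrac12\log(2\pi u)+\beta\tau-x(\tau e^\tau-e^\tau+1)+O(1/u),\\
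\log\mathsf n_x(u)&=-\tfrac12\log(2\pi u)+\beta\tau-x(e^{\alpha\tau}-1)^2/(2\alpha^2).
\end{align*}
The $O(1/u)$ term does not depend on $x$, and both formulas extend analytically to $\operatorname{Re}x>0$. For $|\tau|\le1$ we obtain
\begin{equation}\label{stirling}
\log\frac{\mathsf p_x(u)}{\mathsf n_x(u)}=\frac{3\alpha-2}{6}\,x\tau^3+O(|x||\tau|^4+1/u).
\end{equation}

\emph{Step 2: the kernel $K$.}
In the Poisson to Gaussian direction, $K$ adds independent noise with the triangular density on $[-1,1]$. In the other direction, $K$ rounds to the nearest point of $\beta+\{0,1,\dots\}$. Write $f_x$, $g_x$, $q_x$ for the densities of $F_x$, $F'_x$, $KF_x$, and put $\varrho_x=q_x/g_x$. In both directions, for $u\ge2$,
$$q_x(u)=\E f_x(u+\xi),$$
where $|\xi|\le1$, $\E\xi=0$, and the law of $\xi$ does not depend on $x$. In the first direction this is linear interpolation between lattice points. In the second, $\xi$ is uniform on $[-1/2,1/2]$.

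Fix $\ell\in J$ and $x=\ell+h\sqrt\lambda$. Since $\eps\ge1/\lambda$, claim (b) is trivial for $h^2>\log\lambda$, so assume $h^2\le\log\lambda$. Let
$$\mathcal B=\{u:|u-\ell|\le\lambda^{5/8}\},\qquad\zeta(u)=1+|h|+|u-\ell|/\sqrt\lambda .$$
On $\mathcal B$ we have $\zeta\le2\lambda^{1/8}$. Under both $q_\ell$ and $g_\ell$, the set $\mathcal B^c$ has probability at most $Ce^{-c\lambda^{1/4}}$, and $(u-\ell)/\sqrt\lambda$ has bounded moments of each fixed order.

Take $u\in\mathcal B$ and a complex $z$ with $|z-\ell|\le(1+|h|)\sqrt\lambda$, so that $\log(u/z)=O(\zeta/\sqrt\lambda)$. On $[u-1,u+1]$, differentiation gives
$$\partial_u\log f_z=O(\zeta/\sqrt\lambda),\qquad\partial_u^2\log f_z=O(1/\lambda).$$
For $\mathsf p$ this uses $(\log\Gamma)'(v)=\log v+O(1/v)$ and $(\log\Gamma)''(v)=O(1/v)$. Since $\E\xi=0$, it follows that $q_z/f_z=1+O(\zeta^2/\lambda)$. Together with \eqref{stirling},
$$\log\varrho_z(u)=O\big(|3\alpha-2|\zeta^3/\sqrt\lambda+\zeta^4/\lambda\big)=O(\lambda^{-1/8}).$$
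In particular $|\varrho_z-1|\le C\eps\zeta^4$. Cauchy's estimate on discs of radius $\sqrt\lambda$ then bounds $|\partial_z\varrho_z|$ by $C\eps\zeta^4/\sqrt\lambda$ between $\ell$ and $x$. Thus, on $\mathcal B$,
\begin{equation}\label{ratio}
\varrho_\ell\ge\tfrac12,\qquad|\varrho_\ell-1|\le C\eps\zeta^4,\qquad|\varrho_x-\varrho_\ell|\le C\eps|h|\zeta^4 .
\end{equation}
Taking $h=0$ gives $H^2(q_\ell,g_\ell)\le\int_{\mathcal B}(\varrho_\ell-1)^2g_\ell+Ce^{-c\lambda^{1/4}}\le C\eps^2$. This proves (a).

\emph{Step 3: exactness at $\ell$.}
Let
$$\chi=1-(1-\eps)\min\{1,1/\varrho_\ell\},\qquad\pi=(1-\eps)\min\{1,\varrho_\ell\},\qquad\theta_x=\int\chi q_x .$$
Then $(1-\chi)q_\ell=\pi g_\ell$ and $\theta_\ell=\int(1-\pi)g_\ell\ge\eps$. The kernel $K_\ell$ first applies $K$ to obtain $u$. With probability $\chi(u)$ it replaces $u$ by a draw from $(1-\pi)g_\ell/\theta_\ell$. The output has density $\tilde Lg_\ell$, where
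$$\tilde L=\pi\,q_x/q_\ell+(1-\pi)\,\theta_x/\theta_\ell .$$
In particular $K_\ell F_\ell=F'_\ell$.

Let $L=g_x/g_\ell$, take norms under $g_\ell$, and write $\bar h$ for any quantity bounded by $C|h|e^{Ch^2}$. The explicit Poisson and Gaussian likelihood ratios satisfy $\log\E L^r=O(h^2)$ for $|r|\le16$, and $\|\log L\|_{16}\le C(|h|+h^2)$. Since $|L-1|\le(1+L)|\log L|$,
$$\|L-1\|_8\le\bar h,\qquad\|1/L\|_2\le e^{Ch^2}.$$
The same bounds hold for $f_x/f_\ell$ under $f_\ell$. A kernel replaces a likelihood ratio by a conditional expectation of it. Hence $\|\tilde L-1\|_8\le\bar h$ and $\|q_x/q_\ell-1\|_{L^2(q_\ell)}\le\bar h$.

By \eqref{ratio}, $\chi$ and $1-\pi$ are at most $C\eps\zeta^4$ on $\mathcal B$. So $\|\chi\|_{L^2(q_\ell)}\le C\eps(1+|h|)^4$, and Cauchy--Schwarz gives $|\theta_x-\theta_\ell|\le\eps\bar h$. As $\theta_\ell\ge\eps$, we get $|\theta_x/\theta_\ell-1|\le\bar h$. On $\mathcal B$,
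$$|\tilde L-L|=\Big|\pi L\Big(\frac{\varrho_x}{\varrho_\ell}-1\Big)+(1-\pi)\Big(\frac{\theta_x}{\theta_\ell}-L\Big)\Big|
\le C\eps\zeta^4\big(|h|L+\bar h+|L-1|\big).$$
By H\"older's inequality, $\|(\tilde L-L)1_{\mathcal B}\|_4\le\eps\bar h$. Also $\|(\tilde L-L)1_{\mathcal B^c}\|_4\le\|\tilde L-L\|_8\,g_\ell(\mathcal B^c)^{1/8}\le\eps\bar h$. Finally,
$$H^2(K_\ell F_x,F'_x)\le\int\frac{(\tilde L-L)^2}{L}\,g_\ell\le\|\tilde L-L\|_4^2\,\|1/L\|_2\le(\eps\bar h)^2 .$$
\end{proof}

The next lemma is a standard net argument of the Le Cam--Birg\'e type \cite{LeCam}.
\begin{lemma}\label{pilot}
Suppose that $D<n$. Fix $A$ and a set $I$ of sensors. In each of the models $P$ and $G^\alpha$ there is a finitely valued estimator $\hat w\in\W$, depending only on the rows $A_I$ and the data on $I$, such that
$$\Pr\big(\|A_I(\hat w-w)\|_2^2>C\lambda(D+z)\big)\le Ce^{-z}\qquad\text{for all }w\in\W,\ z\ge0 .$$
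\end{lemma}
\begin{proof}
Let $d(w,w')=\|A_I(w-w')\|_2/\sqrt\lambda$. Take a maximal set $\W_0\subset\W$ whose points are more than $\sqrt D$ apart. We claim that for $j\ge1$, a ball of radius $j\sqrt D$ contains at most $e^{CjD}$ points of $\W_0$.

If $D=k\log p$, a volume bound on each support gives at most $p^k(2j+1)^k$ points. If $D=R\sqrt{\log p}$, note that $A_I\W/\sqrt\lambda$ lies in the convex hull of $p+1$ vectors of norm at most $R$. By Maurey's sampling argument, each of its points is within $\sqrt D/2$ of an average of $\lceil4R^2/D\rceil$ of these vectors. So $|\W_0|\le(p+1)^{5R^2/D}\le e^{CD}$. This proves the claim.

Multiply Gaussian data by $\lambda^{1-\alpha}/\alpha$. In both models we then have $y_i=\phi(\lambda_i(w))+\xi_i$, where $1/\kappa\le\phi'\le1$ on $J$ and $\log\E e^{\theta\xi_i}\le\kappa\lambda\theta^2$ for $|\theta|\le1$. Write $\phi_w=(\phi(\lambda_i(w)))_{i\in I}$, and let $\hat w$ minimize $\|y_I-\phi_{w'}\|_2$ over $w'\in\W_0$.

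Choose $w_0\in\W_0$ with $d(w,w_0)\le\sqrt D$. Suppose that $d(w',w_0)\ge4\kappa\sqrt D$, and let $v=\phi_{w'}-\phi_{w_0}$. Then $\|v\|_2\ge4\|\phi_w-\phi_{w_0}\|_2$, so $\hat w=w'$ implies $\langle\xi,v\rangle\ge\|v\|_2^2/4$. Since $\|v\|_\infty\le\kappa\lambda$, Chernoff's bound with parameter $1/(8\kappa\lambda)$ bounds the probability of this event by $e^{-cd(w',w_0)^2}$. Therefore, for integers $j_0\ge C$,
$$\Pr\big(d(\hat w,w_0)\ge j_0\sqrt D\big)\le\sum_{j\ge j_0}e^{C(j+1)D-cj^2D}\le Ce^{-cj_0^2D/2},$$
and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{random}}
Again we may assume that $\lambda$ is large. Let $c_2$ be a small constant. If $D\ge c_2n$, applying Lemma~\ref{one}(a) at every sensor gives $\Delta\le C\sqrt n\,\eps\le C\sqrt D\,\eps$. Otherwise, split the sensors into two fixed halves and use \eqref{step}.

We use the following fact \cite[Proposition 2 with $q=1/2$]{Hunt}. If $X$ is an $n'\times p'$ matrix of independent uniform signs, then with probability at least $1-Ce^{-cn'}$,
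\begin{equation}\label{RE}
\|Xv\|_2\ge\tfrac14\sqrt{n'}\,\|v\|_2-C\sqrt{\log p'}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^{p'}.
\end{equation}
For $u\in\mathbb R^p$ put $\tilde u=\frac12(\sum_ju_j,\,u)\in\mathbb R^{p+1}$. Multiplying the vector $(1,\,2a_i-\mathbf 1)$ by an independent uniform sign gives a vector $X_i$ of independent uniform signs, and $|a_i^\top u|=|X_i^\top\tilde u|$.

Let $u=w-\hat w$ and $\varsigma^2=\|\tilde u\|_2^2/\lambda$. Let $\Omega$ be the event that \eqref{RE} holds for the rows in $I$. On $\Omega$,
\begin{equation}\label{out}
n\varsigma^2\le C\big(\|A_Iu\|_2^2/\lambda+D\big).
\end{equation}
Indeed, if $D=k\log p$, then $\|\tilde u\|_1\le\sqrt{2k+1}\|\tilde u\|_2$, and the last term of \eqref{RE} is absorbed because $D<c_2n$. If $D=R\sqrt{\log p}$, then $\|\tilde u\|_1\le2s$ and $s^2\log(p)/\lambda=D^2/n\le D$.

The rows outside $I$ are independent of $u$ and $\Omega$. Conditionally, each $h_i$ with $i\notin I$ is therefore sub-Gaussian with variance parameter $\varsigma^2$, up to its sign. If $\varsigma^2$ is below a small constant $c_3$, the conditional mean of $h_i^2e^{Ch_i^2}$ is at most $C\varsigma^2$. By \eqref{out} and Lemma~\ref{pilot}, $\E[n\varsigma^21_\Omega]\le CD$. For small $c_2$ they also give $\Pr(\Omega,\ \varsigma^2>c_3)\le Ce^{-cn}$. Jensen's inequality in \eqref{step} completes the proof. $\square$

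\subsection{Proof of Theorem \ref{lower}}
We may assume that $n$ and $p$ exceed large constants. Let $c_0=\vartheta/1000$, and let $c_1$ be a small constant. The constants in \eqref{master} and in the lemmas below do not depend on $c_1$. For any $\rho$ with $1\le\rho^2\le c_1D$, set
$$m=\Big\lceil\frac{\rho^2}{c_0\log p}\Big\rceil,\qquad\mu^2=\frac{\rho^2}{m},\qquad t=\mu\sqrt{\lambda/n}.$$
Then $m\le k$ and $1\le\mu^2\le c_0\log p$. Also $mt\le s$, because $m\mu=\rho\sqrt m\le\rho+\rho^2/\sqrt{c_0\log p}\le R$.

\emph{The prior.}
Take $m$ disjoint blocks of $M=\lfloor p/m\rfloor$ columns. Choose one column uniformly from each block, independently of $A$. Let $w$ equal $t$ on the chosen columns and zero elsewhere. Then $w\in\W$ and $\lambda_i(w)=\lambda+tN_i$, where $N$ is the sum of the chosen columns. Averaged over $A$, the $N_i$ are independent $\Bin(m,1/2)$ variables.

\emph{Decision problems.}
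A decision problem consists of a finite action set $\mathcal A$ and a utility $\mathsf u(v,N)\in[0,1]$ for $v\in\mathcal A$. Let $V(F)$ be the largest expected utility in model $F$ when $A$ and $y$ are observed. Let $V^0(F)$ be the largest expected utility when only $y$ is observed. Composing a decision rule with $K_A$ shows that $\Delta(P,G)\ge|V(P)-V(G)|$.

Call $F$ \emph{regular} if
\begin{equation}\label{regular}
\E_{j\sim\Bin(m-1,1/2)}H^2\big(F_{\lambda+tj},F_{\lambda+t(j+1)}\big)\le250\,\mu^2/n .
\end{equation}
The Poisson and power models are regular, since their Fisher information is at most $2/\lambda$. Suppose that $G$ is regular. Lemma~\ref{score} gives a decision problem with $\log|\mathcal A|\le Cnm\log p$ that separates $V^0(P)$ from $V^0(G)$. For this problem Lemma~\ref{hide} gives, in both models,
$$0\le V-V^0\le C\sqrt{nk^4\log(p)/p}\;p^{\vartheta/8}\le Cp^{-\vartheta/4}.$$
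Consequently,
\begin{equation}\label{master}
\Delta(P,G)\ge2\Phi(c\rho\eps)-1-C\big(\rho^2/n+n^{-1/2}+p^{-\vartheta/4}\big).
\end{equation}

Now take $\rho^2=c_1\min\{D,n^2\eps^2\}$. If $\rho<1$, then either $\min\{n,\log p\}$ is bounded or $n\eps^2=O(1/n)$, and the theorem is trivial. If $\rho\ge1$ and $G$ is not regular, Lemma~\ref{wild} gives $\Delta\ge1/10$. In the remaining case \eqref{master} applies. We have $2\Phi(c\rho\eps)-1\ge c'\min\{1,\rho\eps\}$ and $\rho^2/n\le\sqrt{c_1}\min\{1,\rho\eps\}$. For small $c_1$ the term $C\rho^2/n$ is absorbed, which proves the theorem. $\square$

\begin{lemma}\label{wild}
If $\Delta(P,G)<1/10$, then $G$ is regular.
\end{lemma}
\begin{proof}
Let $T=\lceil10\mu\rceil\le11\mu$, and let $w_l=t(e_1+\dots+e_{m-1})+(l/T)te_m$ for $0\le l\le T$. Compare the joint laws of $(A,y)$ under $w_l$ and $w_{l+1}$. In the Poisson model their squared Hellinger distance is at most $nt^2/(4\lambda T^2)\le1/400$. In the model $G$ their total variation distance is therefore at most $1/20+2\Delta\le1/4$.

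These laws are $n$-fold products of the law of one pair $(a_i,y_i)$. The Hellinger distance $H$ for one pair thus satisfies $(1-H^2/2)^n\ge3/4$, so $H^2\le1/n$. By the triangle inequality, the squared distance for one pair between $w_0$ and $w_T$ is at most $T^2/n$. This squared distance is half the left side of \eqref{regular}.
\end{proof}

\begin{lemma}\label{hide}
If $F$ is a regular Poisson or Gaussian model, then every decision problem satisfies
$$0\le V(F)-V^0(F)\le Cm\sqrt{m\log|\mathcal A|/p}\;e^{125\mu^2}.$$
\end{lemma}
\begin{proof}
The first inequality is clear. For the second, let $V_l$ be the optimal utility when the first $l$ blocks of $A$ are hidden. Then $V_0=V(F)$ and $V_m=V^0(F)$.

Fix $l$ and condition on the blocks after $l$. Write $N=b+Z$, where $b$ is the column chosen from block $l$. Let $f(y\mid N)=\prod_if_{N_i}(y_i)$ be the density of the data, and let
$$\Xi_{v,y}(b)=\E_Z\big[\mathsf u(v,b+Z)f(y\mid b+Z)\big].$$
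The columns $b_1,\dots,b_M$ of block $l$ are independent and uniform on $\{0,1\}^n$. The conditional optimal utilities with this block revealed and hidden are, respectively,
$$\E\int\max_v\frac1M\sum_{j=1}^M\Xi_{v,y}(b_j)\,dy\qquad\text{and}\qquad\int\max_v\E_b\Xi_{v,y}(b)\,dy .$$
We have $0\le\Xi_{v,y}(b)\le\E_Zf(y\mid b+Z)$. For each $y$, apply symmetrization, the sub-Gaussian maximal inequality over $\mathcal A$, and then Minkowski's inequality. This bounds the difference of the two utilities by
$$2\sqrt{\frac{2\log|\mathcal A|}{M}}\;\E_Z\int\big(\E_bf(y\mid b+Z)^2\big)^{1/2}dy .$$
The integral factorizes over the sensors. Since $\sqrt{(x^2+x'^2)/2}\le x+x'-\sqrt{xx'}$ for $x,x'\ge0$, it is at most
$$\prod_i\Big(1+\tfrac12H^2(f_{Z_i},f_{Z_i+1})\Big).$$
After we average over the remaining blocks, the $Z_i$ are independent $\Bin(m-1,1/2)$ variables. By \eqref{regular}, the product has mean at most $e^{125\mu^2}$. Now sum over $l$ and use $M\ge p/(2m)$.
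\end{proof}

It remains to compare $V^0(P)$ with $V^0(G)$ for a regular Gaussian model $G$. Write $2N_i-m=\sigma_ir_i$, with \emph{label} $r_i\ge0$ and sign $\sigma_i$. Given a positive label $r$, the sign is uniform and the rate is $x_\pm=\lambda+t(m\pm r)/2$. Let $q_\pm$ be the corresponding densities of $y_i$ in the model under consideration.

Let $\mathcal R$ be the set of possible labels in $[\sqrt m/2,\,3\sqrt m]$. The Paley--Zygmund and Chebyshev inequalities give $\Pr(r_i\in\mathcal R)\ge3/16-1/9>1/14$.

For $r\in\mathcal R$, each $j$ with $(m-r)/2\le j<(m+r)/2$ has $\Bin(m-1,1/2)$ probability at least $c/\sqrt m$. The triangle inequality and \eqref{regular} therefore give $H(q_+,q_-)\le C\sqrt m\,\mu/\sqrt n=C\rho/\sqrt n$. Choose an absolute constant $C_1$ such that $h:=C_1\rho/\sqrt n$ satisfies
\begin{equation}\label{small}
H(q_+,q_-)\le10^{-3}h
\end{equation}
in both models. For small $c_1$ we have $h\le1$. For $r\in\mathcal R$ and $F\in\{P,G\}$, define
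$$U=\frac1h\log\frac{q_+}{q_-},\qquad\Lambda_F(\nu)=\log\int\sqrt{q_+q_-}\;e^{\nu U}.$$
Note that $\Lambda_F(\pm h/2)=0$.

\begin{lemma}\label{sep}
For each $r\in\mathcal R$, we have $|\Lambda_P|,|\Lambda_G|\le C$ on $[-50,50]$. Moreover, there is $\nu_r\in\{1,\dots,5\}$ with
$$\big|e^{\Lambda_P(\nu_r)}-e^{\Lambda_G(\nu_r)}\big|\ge c\eps,$$
where $\eps$ is as in Theorem~\ref{lower}.
\end{lemma}
\begin{proof}
\emph{The Poisson pair.}
Put $\eta=h^{-1}\log(x_+/x_-)$. Since $x_+-x_-=tr\asymp h\sqrt\lambda$, we have $\eta\asymp\lambda^{-1/2}$. Summing the series shows that $\Lambda_P(\nu)$ equals $\sqrt{x_+x_-}\,e^{\nu\eta}$ plus an affine function of $\nu$. Hence
$$\Lambda_P''(\nu)=\sqrt{x_+x_-}\,\eta^2e^{\nu\eta}\asymp1\qquad\text{for }|\nu|\le50 .$$

\emph{The Gaussian pair.}
The density proportional to $\sqrt{q_+q_-}$ is Gaussian. Choose affine coordinates in which it is standard and $U=\text{const}+\sum_j(g_jz_j+b_jz_j^2/2)$. Gaussian integration gives
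\begin{equation}\label{gauss}
\Lambda_G''(\nu)=\sum_j\Big(\frac{g_j^2}{(1-\nu b_j)^3}+\frac{b_j^2}{2(1-\nu b_j)^2}\Big)
\end{equation}
on the interval where all $\nu b_j<1$. This interval contains $\pm h/2$. The function \eqref{gauss} is convex, so
$$\tfrac{h^2}4\Lambda_G''(0)\le\Lambda_G(\tfrac h2)+\Lambda_G(-\tfrac h2)-2\Lambda_G(0)=-2\log\big(1-\tfrac12H^2(q_+,q_-)\big).$$
By \eqref{small}, $\Lambda_G''(0)\le10^{-5}$. Thus $|b_j|\le1/100$, and $\Lambda_G''\le1$ on $[-50,50]$. Since $\Lambda_F(\pm h/2)=0$, the first claim follows for both models.

\emph{Separation.}
Consider the second differences
$$d_F(\nu)=\Lambda_F(\nu+1)-2\Lambda_F(\nu)+\Lambda_F(\nu-1)=\int_{-1}^1(1-|u|)\Lambda_F''(\nu+u)\,du .$$
It suffices to show that $\Theta:=\max_{\nu\in\{2,3,4\}}|d_P(\nu)-d_G(\nu)|\ge c\eps$. We have $d_P(\nu)=d_P(0)e^{\nu\eta}$ with $d_P(0)\asymp1$. So we may assume that $d_G(\nu)\ge d_P(\nu)/2$ at the three points.

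The positive functions $\varphi$ for which $\varphi^{-1/3}$ is concave are closed under positive combinations and integrals, because $(u_j)\mapsto(\sum_ju_j^{-3})^{-1/3}$ is concave and increasing. Every nonzero term of \eqref{gauss} is such a function, and hence so is $d_G$. Therefore
\begin{align*}
d_G(2)^{-1/3}+d_G(4)^{-1/3}-2d_G(3)^{-1/3}&\le0,\\
d_P(2)^{-1/3}+d_P(4)^{-1/3}-2d_P(3)^{-1/3}&=2d_P(3)^{-1/3}\big(\cosh(\eta/3)-1\big)\ge c/\lambda .
\end{align*}
This proves $\Theta\ge c/\lambda$ for every regular Gaussian model.

If the covariance is constant, then all $b_j=0$ and $d_G$ is constant. Hence $2\Theta\ge d_P(4)-d_P(3)\ge c\lambda^{-1/2}$.

If $G=G^\alpha$, then \eqref{gauss} has one summand, with coefficients $g$ and $b$. The ratio of the two variances is $e^{(2\alpha-1)h\eta}$, which gives
$$b=\frac2h\tanh\frac{(2\alpha-1)h\eta}{2}=(2\alpha-1)\eta+O(\eta^3).$$
For $\nu\in\{2,3\}$,
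$$d_G(\nu)=g^2(1+3b\nu)+O(1/\lambda),\qquad d_P(\nu)=d_P(0)(1+\eta\nu)+O(1/\lambda).$$
Since $\Theta\ge c/\lambda$, the intercepts and slopes of these two affine functions agree up to $O(\Theta)$. Thus $|3b-\eta|\le C\Theta$. As $3b-\eta=2(3\alpha-2)\eta+O(\eta^3)$, we obtain $\Theta\ge c\eps_\alpha$.
\end{proof}

\begin{lemma}\label{score}
If $G$ is a regular Gaussian model, there is a decision problem with $\log|\mathcal A|\le Cnm\log p$ and
$$|V^0(P)-V^0(G)|\ge2\Phi(c\rho\eps)-1-C(\rho^2/n+n^{-1/2}).$$
\end{lemma}
\begin{proof}
Choose $\mathcal R'\subset\mathcal R$, of probability at least $1/28$, on which the difference in Lemma~\ref{sep} has constant sign. All sums over $i$ below run over the sensors with $r_i\in\mathcal R'$.

\emph{The score.}
For a label $r\in\mathcal R'$, a report $u\in\mathbb R$ and a sign $\sigma$, write $\nu=\nu_r$ and define
$$\Psi_r(u,\sigma)=(h+2\nu\sigma)\,e^{(\nu-\sigma h/2)u}.$$
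Given the label and the observation, the sign $\sigma$ has probability $e^{\sigma hU/2}/(2\cosh(hU/2))$. The conditional mean of the score is therefore
$$\psi(u)=\frac{e^{\nu u}}{\cosh(hU/2)}\Big(h\cosh\frac{h(U-u)}2+2\nu\sinh\frac{h(U-u)}2\Big),$$
and
$$\psi'(u)=\Big(2\nu^2-\frac{h^2}2\Big)e^{\nu u}\,\frac{\sinh(h(U-u)/2)}{\cosh(hU/2)}.$$
So $\psi$ is maximized at $u=U$. Let $U_i$ be the value of $U$ for the label $r_i$ at the observation $y_i$. The sum of the maxima is
$$S_F=\sum_i\frac{h\,e^{\nu_{r_i}U_i}}{\cosh(hU_i/2)}.$$
Given its label, $y_i$ has density $\sqrt{q_+q_-}\cosh(hU/2)$. Hence the $i$-th summand has conditional mean $he^{\Lambda_F(\nu_{r_i})}$, and Lemma~\ref{sep} gives $\E[e^{49|U_i|}\mid r_i]\le C$. By independence over sensors and the choice of $\mathcal R'$,
\begin{equation}\label{gap}
\operatorname{Var}S_F\le Cnh^2,\qquad|\E S_P-\E S_G|\ge cnh\eps .
\end{equation}

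\emph{The decision problem.}
Labels are not observed, so an action lists a report for every label. It is a table $v=(v_{i,r})$, indexed by $1\le i\le n$ and $r\in\mathcal R'$, with entries in $\mathcal T=\{j/n:j\in\mathbb Z,\ |j|\le n^2\}$. Since $n\le p$, we have $\log|\mathcal A|\le Cnm\log p$. Put
$$u_i=v_{i,r_i},\qquad\omega_i=\tfrac12\big(\Psi_{r_i}(u_i,1)-\Psi_{r_i}(u_i,-1)\big),\qquad S_0=\tfrac12(\E S_P+\E S_G).$$
For a constant $B\ge1$ chosen below, the utility is
$$\mathsf u(v,N)=\Phi\Bigg(\frac{\sum_i\Psi_{r_i}(u_i,\sigma_i)-S_0}{\sqrt{2Bn-\sum_i\omega_i^2}}\Bigg)\quad\text{if }\sum_i\omega_i^4\le B^2n,$$
and zero otherwise. The constraint implies $\sum_i\omega_i^2\le Bn$. The denominator is chosen so that changing the variance of the total score brings no advantage.

\emph{Its value.}
Fix a decision rule, and condition on $y$ and on all labels. The signs are then independent, with means $\bar\sigma_i=\tanh(hU_i/2)$. The total score has mean $S(v)\le S_F$ and variance $\sum_i\omega_i^2(1-\bar\sigma_i^2)$.

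Suppose that the constraint holds, so that $\sum_i|\omega_i|^3\le Cn$. Replace the summands one at a time by Gaussian variables with the same means and variances. By a third-order Taylor expansion, the total change in expected utility is $O(n^{-1/2})$. The conditional expected utility is thus
$$\Phi\Bigg(\frac{S(v)-S_0}{\sqrt{2Bn-\sum_i\omega_i^2\bar\sigma_i^2}}\Bigg)+O(n^{-1/2})
=\Phi\Big(\frac{S(v)-S_0}{\sqrt{2Bn}}\Big)+O\Big(n^{-1/2}+\Big(\frac1n\sum_i\bar\sigma_i^4\Big)^{1/2}\Big).$$
The equality uses Cauchy--Schwarz and the boundedness of $x\Phi'(x)$. The last error term has expectation $O(n^{-1/2}+h^2)$. It follows that
\begin{equation}\label{value}
V^0(F)\le\E\Phi\Big(\frac{S_F-S_0}{\sqrt{2Bn}}\Big)+C(h^2+n^{-1/2}).
\end{equation}

For the reverse inequality, let $v_{i,r}$ be the value of $U$ for the label $r$ at $y_i$, rounded toward zero to $\mathcal T$. This rule uses only $y$. It has $|\omega_i|\le11e^{6|U_i|}$, so $\omega_i^4$ has bounded mean and variance. For a large constant $B$, Chebyshev's inequality shows that the constraint fails with probability $O(1/n)$ in both models. Also $|U_i-u_i|\le(1+U_i^2)/n$, and $|\psi'|\le50e^{5|U_i|}$ between $u_i$ and $U_i$. Hence $\E[S_F-S(v)]\le C$, and this rule attains the right side of \eqref{value} up to $O(h^2+n^{-1/2})$.

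A second-order Taylor expansion and the variance bound in \eqref{gap} now give
$$V^0(F)=\Phi\Big(\frac{\E S_F-S_0}{\sqrt{2Bn}}\Big)+O(h^2+n^{-1/2}),\qquad F\in\{P,G\}.$$
The two arguments of $\Phi$ are negatives of each other. By \eqref{gap}, their absolute value is at least $c\sqrt n\,h\eps\ge c\rho\eps$. Since $h^2=C_1^2\rho^2/n$, the lemma follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
Since $D\le n$, the main term in Theorem~\ref{lower} is at least $c\min\{1,D\eps^2\}$. Together with Theorem~\ref{random}, this proves the first two statements.

For the third, recall that power models are regular. Apply \eqref{master} with $\rho$ chosen so that $\rho\eps_\alpha\to\infty$ and $\rho^2/D\to0$.

Finally, let $n\ge Ck^2\log p$. A vector $u$ as in the RE condition satisfies $\|\tilde u\|_1\le\|u\|_1\le2\sqrt k\|u\|_2\le4\sqrt k\|\tilde u\|_2$. By \eqref{RE}, a Bernoulli matrix therefore satisfies RE$(k,c)$ with probability at least $1-Ce^{-cn}$. Theorem~\ref{upper} gives $\E_A\Delta_A(P,G^\alpha)\le C\sqrt D\,\eps_\alpha+o(1)$. The lower bounds carry over because $\E_A\Delta_A\ge\Delta$. $\square$

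\end{document}
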